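# The In-Context Bias Can Expire: Trading Training Steps for Depth in Self-Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Levine et al. (2022) argue that a language model represents dependencies between two sentences better when they share a training example. Their bound concerns sentences shown at consecutive steps, which they regard as the most favorable way of showing them separately. We determine how far into a training run such a bound can be extended. Run plain SGD with learning rate $\eta$ for $T$ steps after the later sentence. If the loss Hessians have spectrum in $[-\lambda,2/\eta]$ and first-order sensitivities are bounded, then for any smooth model of width $d$ the log $\varepsilon$-separation rank is at most $d[\eta\lambda T-\ln(1/\eta)]_+$, up to terms independent of $\eta$ and $T$. For large $\lambda$ and small $\eta$, we match this up to replacing $d$ by $d-10$ and $\lambda$ by $\lambda-O(\sqrt\lambda)$. The construction is a one-layer network of their unnormalized self-attention architecture, with designed initial weights and background text. It shows each sentence once, and given enough steps it exceeds the in-context rank of any prescribed depth. On specially formatted sentences, the same mechanism lets a width-8 network compute a function that requires depth $\times$ width$^2=\Omega(n)$ in context in that architecture, where the sentences have length $O(n)$. With larger width, it evaluates arbitrary Boolean circuits.

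## 1 Introduction

A language model sees its corpus in pieces. Sentences in the same piece can attend to each other, whereas sentences in different pieces meet only through the weights. Levine et al. (2022) call the resulting asymmetry the *in-context bias*. They measure it by the $\varepsilon$-separation rank, the number of product terms needed to approximate the network's output. At depth $L$ and width $d$, the log of this rank can reach $\tilde\Theta(dL)$ in context. When one sentence is absorbed by a gradient step and the other is the next input, they give the upper bound $\tilde O(d[L-\frac12\log_3(1/\eta)])$.

Pretraining does not stop after that step. To pass to a whole run, their section 2.1 argues informally that consecutive presentation favors the interaction of the two sentences, so that their bound limits any information stored by gradient updates. We ask for how many steps a bound of this kind remains valid.

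The answer is set by negative curvature. A sentence moves the weights by order $\eta$, and curvature $-\lambda$ can enlarge this displacement by a factor $1+\eta\lambda$ at each later step. The displacement therefore stays small for about $\ln(1/\eta)/(\eta\lambda)$ steps. We show that from then on, every $\ln 3/(\eta\lambda)$ further steps can contribute about as much separation rank as one self-attention layer does in context.

### 1.1 Earlier work on what training can express

Levine et al. (2020) and Wies et al. (2021) bound the separation rank of self-attention within one input, and Levine et al. (2022) add one gradient step. We know of no earlier bound for longer runs.

Our upper bound combines a covering argument with the expansivity argument of Hardt et al. (2016). Our amplifier uses the escape from a bilinear saddle, familiar from Saxe et al. (2014). Kwok et al. (2025) observe experimentally that tiny perturbations can redirect training. Our rank estimate is a continuous instance of the generalized discrepancy method of Klauck and Razborov (see Sherstov, 2011). Related hardness of low-dimensional inner products appears in Hatami et al. (2020).

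Gradient descent is known to be universal on networks wired for the purpose (Finn & Levine, 2018; Abbe & Sandon, 2020). The idea of using a sequence of training examples as a program appears in Chatziafratis et al. (2019). Arora et al. (2024) use set disjointness to study the bounded state of linear attention. What we add is a construction inside the self-attention model of Levine et al. (2022), with next-token loss, tied embeddings, bounded weights and arbitrarily small learning rate, together with a matching upper bound.

### 1.2 How far the in-context bias extends

Our contributions are the following. All the constructions choose the initial weights and the background text.

- We give nearly matching bounds on the $\varepsilon$-separation rank between two training sentences, under bounds on curvature and sensitivity (Theorems 1 and 2).
- We exhibit a network for which consecutive presentation is not the most favorable schedule (Proposition 1).
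- For sentences that encode sets, we show that separate examples can yield exponentially higher rank than in-context processing by unnormalized attention (Theorem 3), and can evaluate any circuit (Theorem 4).

## 2 Theoretical analysis: The lifetime of the in-context bias

Section 2.1 defines the representations that we compare, section 2.2 the measure, and section 2.3 states the bounds. Throughout, $c$ and $C$ denote positive absolute constants, and $|\cdot|$ is the Euclidean norm.

### 2.1 The analyzed representations

We keep the architecture of Levine et al. (2022). A word $w$ in a vocabulary of size $V$ has embedding $M_w\in\mathbb R^d$, a column of $M$. A layer maps $x^1,\dots,x^N$ to

$$y^i=\sum_{\text{heads}}\sum_{j=1}^N\langle W^Qx^i,W^Kx^j\rangle\,W^OW^Vx^j. \tag{1}$$

Each of the $H$ heads has its own $W^Q,W^K,W^V,(W^O)^\top\in\mathbb R^{(d/H)\times d}$. A depth-$L$ network composes $L$ layers. A training example $S=(w^1,\dots,w^{N+1})$ has its first $N$ words as input, and its loss is

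$$\mathcal L(S)=-\sum_{i=1}^N\ln\operatorname{softmax}(M^\top y^i)_{w^{i+1}}.$$

A step on $S$ is $\theta\leftarrow\theta-\eta\nabla_\theta\mathcal L(S)$. It updates all weights, including $M$. Examples may differ in length.

For sentences $S_1,S_2$, the *in-context representation* is an output entry on their concatenation. The *sequential representation* is an output entry on $S_2$ after one step on $S_1$.

We add a third. A *run* consists of initial weights and a list of examples, one per step, in which $S_1$ occurs once and $S_2$ occurs once, later. The other examples form a fixed *background*. Let $T$ be the number of steps after $S_2$. The *trained representation* is an output entry of the final network on a fixed probe input.

### 2.2 A measure for dependencies across a run

For a function $Z(a,b)$, let $\operatorname{sep}_\varepsilon(Z)$ be the least $R\ge1$ such that $Z$ is uniformly within $\varepsilon$ of a sum $\sum_{j=1}^R\phi_j(a)\psi_j(b)$.

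Following Levine et al. (2022), we multiply the input embeddings of $S_1$ entrywise by $a\in\mathbb R^d$, and those of $S_2$ by $b\in\mathbb R^d$. A representation then becomes a function $Z(a,b)$, and $\operatorname{sep}_\varepsilon(Z)$ is their $\varepsilon$-sequential separation rank.

An absolute tolerance calls for a bounded domain. We let the first $n\le d$ coordinates of $a$ and $b$ range over the unit ball, fix the others at 1, and regard $a,b$ as vectors in $\mathbb R^n$. Lower bounds on this domain hold on every larger one.

**Definition 1.** A run is *$(\lambda,\Lambda)$-regular* if the following hold for all $a,b$.

1. At each of the last $T$ steps, the Hessian of the current loss at the current weights has spectrum in $[-\lambda,2/\eta]$.
2. $\|\partial_b\nabla_\theta\mathcal L(S_2)\|\cdot|\nabla_\theta y|\le\Lambda$. The first factor is evaluated at the step on $S_2$, and the second is the gradient of the probe output at the final weights.

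The endpoint $2/\eta$ is the usual stability condition on the step size.

### 2.3 The expressive power of training time

We first record what depth can provide.

**Fact 1.** At depth $L$, the in-context and sequential representations have separation rank at most $(3^L+1)^d$.

Indeed, both are polynomials of degree at most $3^L$ in $b$, and we may group their terms by the monomial in $b$. For the trained representation, time takes the place of depth.

**Theorem 1.** (Proof in appendix A.) Consider a $(\lambda,\Lambda)$-regular run of any model that is smooth in $\theta$ and $b$. Put $K=\Lambda\eta(1+\eta\lambda)^T$. Then

$$\operatorname{sep}_\varepsilon(Z)\le(1+2K/\varepsilon)^n,$$

and $\operatorname{sep}_\varepsilon(Z)=1$ if $K\le\varepsilon$.

Our main result is that a single self-attention layer nearly attains this bound.

**Theorem 2.** (Proof in appendix B.) Let $d\ge11$, let $H\ge4$ divide $d$, and let $\mu\ge100$. There is a one-layer network with 19 words such that, for every $0<\eta\le c/\mu^2$ and $T\ge0$, some run from its initial weights satisfies the following, with $n=d-8$.

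1. All weights remain at most $\mu$ in absolute value, and $0\le Z\le\frac12$.
2. The run is $(\mu+C\sqrt\mu,\;C\sqrt\mu)$-regular.
3. The trained representation obeys

$$\operatorname{sep}_{0.1}(Z)\ \ge\ \Big(\frac cd\,\sqrt\mu\;\eta\,(1+\eta\mu)^T\Big)^{d-10}.$$

The run begins with $S_1$ and has $t_1=O(\ln(1/\eta)/(\eta\mu))$ background steps between $S_1$ and $S_2$.

Taking $\mu=\lambda-C\sqrt\lambda$ and $H=d$, the two theorems locate a threshold and the growth rate beyond it.

**Corollary 1.** Fix $d\ge11$, $\tau>0$ and a sufficiently large $\lambda$. Let $T=\lceil\tau\ln(1/\eta)/(\eta\lambda)\rceil$. Let $R^*$ be the largest value of $\operatorname{sep}_{0.1}(Z)$ over all $(\lambda,C\sqrt\lambda)$-regular runs with $n\le d$. As $\eta\to0$,

$$(d-10)\Big[\Big(1-\frac C{\sqrt\lambda}\Big)\tau-1\Big]_+-o(1)\ \le\ \frac{\ln R^*}{\ln(1/\eta)}\ \le\ d\,[\tau-1]_++o(1).$$

By Fact 1, the one-layer network exceeds every in-context network of depth $L$ and width $d$ once $T\ge C(L+\ln(d/\eta))/(\eta\mu)$. Delay also helps when $S_2$ is the final input, as it is in the sequential representation.

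**Proposition 1.** (Proof in appendix B.4.) In the setting of Theorem 2, train on $S_1$, take $t$ background steps, and evaluate on $S_2$. One output entry, bounded by 1 in absolute value, has $\operatorname{sep}_{0.1}=1$ for $t=0$ and $\operatorname{sep}_{0.1}\ge d-8$ for $t=t_1$.

*Proof sketch for Theorem 2.* We pair words with opposite embeddings, so that the unwanted gradients of the softmax cancel exactly. The step on $S_1$ writes $\eta a$ into an embedding, and background steps enlarge this vector without turning it. The step on $S_2$ then writes a multiple of $\langle a,b\rangle$ into a second embedding.

The remaining background examples have a saddle where that embedding is zero. If $\langle a,b\rangle=0$, training stays there. Otherwise it escapes at rate $\mu$ and saturates. The output thus distinguishes zero from an exponentially small inner product. A Fourier argument shows that a function of low $\varepsilon$-separation rank cannot do so.

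## 3 From association variables to words

The variables $a,b$ stand in for the content of the sentences. We now set $a=b=\mathbf 1$ and vary the words themselves. Sets $X,Y\subseteq[n]$ are written as sentences $S_1(X),S_2(Y)$ of length $O(n)$, each listing its set in a fixed format. The background and the probe do not depend on $X,Y$.

### 3.1 An exponential reversal

**Theorem 3.** (Proof in appendix C.1.) Let $n\ge C$ be a multiple of 8, and let $0<\eta\le c$. There is a one-layer network of width 8, with $O(n)$ words and weights bounded by 100 throughout training, with the following property. After one step on $S_1(X)$, one on $S_2(Y)$, and $O(\ln(n/\eta)/\eta)$ background steps, its trained representation satisfies

$$Z(X,Y)=0\ \text{ if }|X\cap Y|=n/8,\qquad Z(X,Y)\in[0.33,0.5]\ \text{ otherwise}.$$

Moreover, $\operatorname{sep}_{0.1}(Z)=2^{\Omega(n)}$. An in-context network of the form (1), with depth $L$ and width $d'$, needs $Ld'^2=\Omega(n)$ to approximate $Z$ within $0.1$. This holds for any vocabulary and any encodings of $X$ and $Y$ as sentences of fixed lengths.

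There are only $2^n$ sets $X$, so the exponent has the largest possible order.

### 3.2 Circuits from background text

A different measure of dependency cannot restore a general limitation. Consider circuits of three-input majority gates with free negations and constants. These include AND and OR gates.

**Theorem 4.** (Proof in appendix C.2.) For all $n,J\ge1$ there is a one-layer network with width and vocabulary size $O(n+J)$ and the following property. For every $0<\eta\le c$ and every $J$-gate circuit on the indicator bits of $X,Y$, there is a background of $O((n+J)\ln(1/\eta)/\eta)$ steps, placed after $S_1(X)$ and $S_2(Y)$, for which the sign of $Z(X,Y)$ is the circuit's value. Also $\frac12\le|Z|\le1$, and the weights remain bounded by 100. Only the background depends on the circuit.

## 4 Discussion

A small learning rate keeps separate examples from interacting strongly for about $\ln(1/\eta)/(\eta\lambda)$ steps. Curvature and sensitivity bounds alone cannot extend this guarantee further. The advantage of a shared example is that the interaction is available at once, which remains a reason to design pretraining examples as Levine et al. (2022) propose.

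Our lower bounds are statements about expressivity. They use designed text, plain SGD, and weights placed exactly at saddles. We do not claim that natural runs attain them, and Kwok et al. (2025) report that weight differences do not grow exponentially in their experiments. Our weights and gradients contain zeros, so we do not impose the lower bound on magnitudes assumed in Theorem 1 of Levine et al. (2022). That theorem concerns consecutive steps, and it is the extension to whole runs that our examples refute. The in-context limitation in Theorem 3 is specific to unnormalized attention.

It remains open whether the rate in Theorem 2 can be attained with a randomly shuffled background.

## A Upper bound on the ε-separation rank

Before the step on $S_2$, the weights do not depend on $b$. Just after it, $\partial_b\theta=-\eta\,\partial_b\nabla_\theta\mathcal L(S_2)$. Each later step multiplies $\partial_b\theta$ by $I-\eta\nabla^2\mathcal L$, whose norm is at most $1+\eta\lambda$. Hence $Z(a,\cdot)$ is $K$-Lipschitz for every $a$.

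The unit ball has an $(\varepsilon/K)$-net $\{b_j\}$ of size at most $(1+2K/\varepsilon)^n$. Assign each $b$ to a nearest net point. Then $\sum_jZ(a,b_j)\mathbf 1[b\text{ is assigned to }b_j]$ is within $\varepsilon$ of $Z$. If $K\le\varepsilon$, the single point $0$ suffices. ∎

## B Lower bounds on the ε-separation rank

### B.1 Registers, modules and instructions

The vocabulary consists of a blank word $\circ$, with embedding zero, and a collection of *registers*. A register $r$ is a pair of words $r^+,r^-$ with embeddings $\pm u_r$. We call $u_r$ its *content*. Exchanging the two words gives the register $\bar r$, with content $-u_r$. The embeddings of all words sum to zero.

A *module* is a head together with two registers: a *header* $f$ with content $\varphi e_f$, and an *output* $g$ with content $me_g$. No other register uses the coordinates $e_f,e_g$, and $a,b$ equal 1 there. With $\mathbf e$ the first basis vector of $\mathbb R^{d/H}$, the head's weights are

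$$W^Q=\mathbf e\,q^\top,\qquad W^K=k\,\mathbf e\,e_f^\top,\qquad W^V=v\,\mathbf e\,e_f^\top,\qquad W^O=o\,e_g\mathbf e^\top,$$

where $q$ is orthogonal to $e_f$ and $e_g$. Initially $k=v=\varphi=1$. Put $\beta=2okv\varphi^2$ and $\kappa=\beta m$. Heads outside modules are zero.

An *instruction* for a module is the string $f^+\circ f^-\circ$, followed by clauses of the forms

$$[r\to g]=r^+\,g^+\circ\,r^-\,g^-\circ,\qquad [r]=r^+\circ\,r^-\circ,$$

and optionally by extra blanks. Here $r$ is neither a header nor $g$. On an instruction, only $f^\pm$ have nonzero keys or values, and only in this module's head. The output at a position with input embedding $x$ is therefore

$$y=\beta\langle q,x\rangle e_g. \tag{2}$$

The logits of $g^\pm$ are $\pm\kappa\langle q,x\rangle$, and all other logits are zero. Define

$$D(s)=2\cosh s+V-2,\qquad \rho(s)=2-\frac{4V\sinh s}{D(s)}.$$

**Lemma 1.** One SGD step on each of the following instructions has the stated effect and changes nothing else.

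- **Load.** Let $m=\beta=1$, and let the clauses be $[r\to g]$ for distinct registers of content zero. Each of these registers receives content $\eta\,q\odot a$.
- **Sum.** Let $m=0$, and let the clauses be $[r_j\to g]$, with repetitions allowed. Then $m$ becomes $\eta\beta\sum_j\langle q,u_{r_j}\odot b\rangle$.
- **Amplify.** Take one clause $[r\to g]$ and $V-1$ clauses $[r]$. Write $u=u_r$, $s=\kappa\langle q,u\rangle$ and $\rho=\rho(s)$. Then, simultaneously,

$$u\leftarrow u+\tfrac12\eta\rho\kappa\,q,\qquad q\leftarrow q+\eta\rho\kappa\,u,\qquad m\leftarrow m+\frac{\eta\rho s}{2m},$$

and $\alpha\leftarrow\alpha+\eta\rho s/\alpha$ for each $\alpha\in\{o,k,v,\varphi\}$.

Here $a$ or $b$ is the association vector of the sentence, or $\mathbf 1$ if it has none. Amplify is used without association.

*Proof.* Let $p_i$ be the predicted distribution at position $i$. Put $\xi_i=p_i-e_{w^{i+1}}$ and $\delta_i=M\xi_i=\partial\mathcal L/\partial y^i$. The gradient has two parts: $\sum_iy^i\xi_i^\top$ on the output embedding, and the backpropagation of the $\delta_i$ through (1). The other heads contribute nothing, since both their keys and their values vanish. There are three kinds of position.

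*Input $f^\pm$ or $g^\pm$.* Here $y^i=0$, $p_i$ is uniform and the target is blank. So $\delta_i=0$, and there is no contribution.

*Input $\circ$.* Here $x^i=y^i=0$. The only possible contribution is $\beta\langle\delta_i,e_g\rangle q$, to $x^i$ itself. It vanishes because the target is not $g^\pm$.

*Input $r^\pm$.* Let $x$ be the input embedding of $r^+$ and $s=\kappa\langle q,x\rangle$. Let $\sigma=1$ in a clause $[r\to g]$ and $\sigma=0$ in a clause $[r]$. Every register other than $g$ cancels in $Mp_i$, so

$$\delta_i=\pm\Big(\frac{2\sinh s}{D(s)}-\sigma\Big)m\,e_g. \tag{3}$$

The two positions of a clause have opposite outputs. Their combined output-embedding gradient is thus zero except at $g^\pm$, where it equals $\pm(2\sinh s/D(s)-\sigma)\beta\langle q,x\rangle e_g$.

Now backpropagate (3). It is parallel to $e_g$, all queries, keys and values are parallel to $\mathbf e$, and only $f^\pm$ have nonzero keys or values. Hence the gradients of $W^O,W^K,W^V$ change only $o,k,v$. The gradient of $W^Q$ changes $q$ along $x$. The words $f^\pm$ move by opposite multiples of $e_f$, and the inputs at $r^\pm$ receive opposite multiples of $q$. So the step preserves the form of the weights.

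For Load, $x=0$, and only the gradient $\mp q$ at the inputs $r^\pm$ survives. For Sum, (3) is zero, and only the output-embedding gradient survives. For Amplify, the loss is $-2s+2V\ln D(s)$ plus a constant, and its derivative in $s$ is $-\rho$. The chain rule gives the stated updates. The contents $u,m,\varphi$ move by half of their derivative, since each is stored in two words. ∎

Both header words precede every position that contributes a gradient. Lemma 1 therefore also holds under a causal mask, and our runs do not rely on looking ahead.

### B.2 The amplifier

An *amplifier* of rate $\mu$ is a module initialized with $q=0$, $m=1$ and $o=\mu/(2\sqrt2)$.

**Lemma 2.** Let $V\ge7$, $\mu\ge100$ and $\eta\mu\le c$. Repeat Amplify with a fresh amplifier, on a register whose content satisfies $\mu|u_0|^2\le\frac12$. For every $t$:

(a) $u_t$ is a positive multiple of $u_0$, and $|q_t|\le\sqrt2|u_t|\le\sqrt{2/\mu}$. Also $0\le s_t\le\frac12$ and $0\le\rho(s_t)\le2$. Each of $m,o,k,v,\varphi$ has increased by an amount in $[0,1/(2\mu)]$.

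(b) If $\sqrt\mu\,|u_0|(1+\eta\mu)^t\ge C_0$, an absolute constant, then $s_t\ge\frac13$ and $\sqrt\mu\,|u_t|\ge0.56$.

*Proof.* The function $\rho$ is decreasing, because $\ln D$ is convex. We have $\rho(0)=2$, and $\rho(\frac12)<0$ for $V\ge7$. On $[0,\frac12]$, $|\rho'|\le4\cosh s\le5$. So $\rho$ has a zero $s_*<\frac12$, and

$$2-5s\le\rho(s)\le5(s_*-s)\qquad\text{on }[0,s_*]. \tag{4}$$

Write $\rho_t=\rho(s_t)$, $\mu_t=\rho_t\kappa_t/\sqrt2$, $\zeta_t^\pm=\sqrt2u_t\pm q_t$ and $P_t=\langle q_t,u_t\rangle$. Then $\kappa_0=\mu/\sqrt2$ and $\zeta_0^\pm=\sqrt2u_0$. By Lemma 1,

$$\zeta^\pm_{t+1}=(1\pm\eta\mu_t)\zeta_t^\pm,\qquad P_t=\frac{|\zeta_t^+|^2-|\zeta_t^-|^2}{4\sqrt2}. \tag{5}$$

We prove by induction that

$$0\le s_0\le\dots\le s_t\le s_*,\qquad\sum_{j<t}\eta\rho_js_j\le\frac{P_t}{\sqrt2}. \tag{6}$$

Assume (6) through time $t$. The five scalars are nondecreasing and at least 1, so step $j$ increases each by at most $\eta\rho_js_j$. Since $P_t/\sqrt2=s_t/(\sqrt2\kappa_t)\le1/(2\mu)$, each has grown by at most $1/(2\mu)$. Hence

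$$\kappa_0\le\kappa_t\le\Big(1+\frac1{2\mu}\Big)^6\kappa_0\le1.04\,\kappa_0. \tag{7}$$

It follows that $0\le\eta\mu_j\le1$ for $j\le t$. Thus $|\zeta_t^-|^2\le1/\mu$, and $|\zeta_t^+|^2=4\sqrt2P_t+|\zeta_t^-|^2\le5/\mu$. By (5),

$$\sqrt2\,\eta\rho_ts_t=2\eta\mu_tP_t\le P_{t+1}-P_t=O(\eta\rho_t).$$

Also $\kappa_{t+1}/\kappa_t=1+O(\eta\rho_t)$. Therefore $0\le s_{t+1}-s_t=O(\eta\mu\rho_t)$. By (4), this is at most $s_*-s_t$ when $c$ is small. The induction is complete.

By (5), $u_t$ is a positive multiple of $u_0$ and $q_t$ a nonnegative one. Hence $P_t=|q_t||u_t|$. Moreover,

$$2|u_t|^2-|q_t|^2=\langle\zeta_t^+,\zeta_t^-\rangle\in[0,2|u_0|^2].$$

These give $P_t/\sqrt2\le|u_t|^2\le P_t/\sqrt2+|u_0|^2$. With (7),

$$s_t/1.04\le\mu|u_t|^2\le s_t+\tfrac12\le1.$$

This proves (a), and shows that $s_t\ge\frac13$ implies $\sqrt\mu|u_t|\ge0.56$.

For (b), suppose $s_t<\frac13$. Then $\rho_j\ge\frac13$ for $j\le t$, so (6) gives $\sum_{j<t}\eta\mu s_j\le\frac32$. By (4), $\mu_j\ge\mu(1-\frac52s_j)$, and so

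$$1+\eta\mu_j\ge(1+\eta\mu)\big(1-\tfrac52\eta\mu s_j\big)\ge(1+\eta\mu)e^{-5\eta\mu s_j}.$$

Consequently $\sqrt{5/\mu}\ge|\zeta_t^+|\ge e^{-7.5}\sqrt2\,|u_0|(1+\eta\mu)^t$. This contradicts the hypothesis of (b) when $C_0=2e^{7.5}$. ∎

### B.3 Detecting orthogonality requires high rank

**Lemma 3.** Let $n\ge3$, let $B$ be the unit ball of $\mathbb R^n$, and let $A=\{a\in B:|a|\ge\frac12\}$. Let $Z:A\times B\to[0,\frac12]$ be continuous. Suppose $Z=0$ when $\langle a,b\rangle=0$, and $Z\ge0.33$ when $\langle a,b\rangle\ge\gamma$, for some $\gamma>0$. Then $\operatorname{sep}_{0.1}(Z)\ge(c/(n\gamma))^{n-2}$.

*Proof.* We may assume $\gamma\le0.1/n$, since otherwise the bound is trivial. Take a $0.1$-approximation with $R$ terms, and round its arguments to fine finite nets. By uniform continuity, this gives a measurable $\tilde Z$ with $R$ terms and $|Z-\tilde Z|\le0.11$.

Draw $a\in A$ and $b\in B$ independently and uniformly, and let $\nu$ be the density of $\langle a,b\rangle$. Given $a$, this density is proportional to $(1-t^2/|a|^2)_+^{(n-1)/2}$. Hence $\nu$ is continuous and maximal at 0, with $\nu(0)\ge\frac12$ and $\nu(\gamma)\ge0.95\,\nu(0)$. Set

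$$\tilde\nu(t)=\nu(t)\,\mathbb E[\tilde Z\mid\langle a,b\rangle=t].$$

As an operator between the two probability spaces, $\tilde Z$ has rank at most $R$ and Hilbert–Schmidt norm at most 1. Its nuclear norm is therefore at most $\sqrt R$. By Plancherel's theorem, the kernel $e^{-i\omega\langle a,b\rangle}$ has operator norm at most $(2\pi/|\omega|)^{n/2}/\sqrt{\operatorname{vol}A\operatorname{vol}B}$ between these spaces. Since $2\operatorname{vol}A\ge\operatorname{vol}B\ge(2/\sqrt n)^n$,

$$|\widehat{\tilde\nu}(\omega)|=\big|\mathbb E\,\tilde Ze^{-i\omega\langle a,b\rangle}\big|\le\sqrt{2R}\,\Big(\frac{\pi n}{2|\omega|}\Big)^{n/2}. \tag{8}$$

This transform is also bounded, so it is integrable, and we may take $\tilde\nu$ continuous. The hypotheses on $Z$ now give

$$|\tilde\nu|\le\nu(0),\qquad|\tilde\nu(0)|\le0.11\,\nu(0),\qquad\tilde\nu(\gamma)\ge0.22\,\nu(\gamma)\ge0.2\,\nu(0).$$

Fix a real Schwartz function $\psi$ with $0\le\hat\psi\le1$ and $\hat\psi=1$ on $[-1,1]$. Put $\Omega=0.01/(\gamma\|\psi'\|_1)$ and $\psi_\Omega(t)=\Omega\psi(\Omega t)$. Then $\tilde\nu*\psi_\Omega$ changes by at most $0.01\,\nu(0)$ between $0$ and $\gamma$. At one of these two points, $|\tilde\nu-\tilde\nu*\psi_\Omega|\ge0.04\,\nu(0)\ge0.02$. Fourier inversion and (8) yield

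$$0.02\le\frac1{2\pi}\int_{|\omega|\ge\Omega}|\widehat{\tilde\nu}(\omega)|\,d\omega\le\sqrt R\,(\pi n/2)^{n/2}\,\Omega^{1-n/2}.$$

Squaring and using $n^2\le9^{n-2}$ proves the claim. ∎

### B.4 Proof of Theorem 2 and Proposition 1

Let $n=d-8$. One register $r$ uses the first $n$ coordinates and starts with content zero. Four modules, with outputs $g_1,\dots,g_4$, use the other eight coordinates. This gives nine registers, so $V=19$.

Modules 2 and 4 are amplifiers of rate $\mu$. In modules 1 and 3, $q$ is the indicator vector of the first $n$ coordinates. Module 1 has $m=\beta=1$, and module 3 has $m=0$ and $\beta=\sqrt\mu$. The run has four stages.

1. $S_1$ is Load on module 1, with clause $[r\to g_1]$. It gives $r$ the content $\eta a$.
2. Apply Amplify to $r$ with module 2 for $t_1$ steps, where $t_1$ is least such that $\frac12\sqrt\mu\,\eta(1+\eta\mu)^{t_1}\ge C_0$. By Lemma 2, the content $u(a)$ is a positive multiple of $a$ with $\sqrt\mu|u(a)|\le1$. For $|a|\ge\frac12$ we also have $\sqrt\mu|u(a)|\ge0.56$.
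3. $S_2$ is Sum on module 3, with clause $[r\to g_3]$. It gives $g_3$ the scalar content $z=\eta\sqrt\mu\,\langle u(a),b\rangle$. Thus $|z|\le\eta$.
4. Apply Amplify to $g_3$ with module 4 for $T$ steps.

The probe is the instruction of stage 4. We read coordinate $e_{g_4}$ at the first occurrence of $g_3^+$. By (2), $Z=s_T/m$, evaluated in module 4. This is continuous in $(a,b)$, and Lemma 2(a) gives item 1 of the theorem.

If $\langle a,b\rangle=0$, then $z=0$ and $Z=0$. If $|a|\ge\frac12$ and $\langle a,b\rangle>0$, then $z\ge0.56\,\eta\langle a,b\rangle$. By Lemma 2(b), $Z\ge1/(3\cdot1.005)>0.33$ whenever

$$\langle a,b\rangle\ge\gamma:=\frac{C_0}{0.56\sqrt\mu\,\eta(1+\eta\mu)^T}.$$

Lemma 3 gives item 3. Item 2 is proved in B.5.

For Proposition 1, read coordinate $e_{g_3}$ at the word $r^+$ of $S_2$. By (2), it equals $\sqrt\mu\langle u,b\rangle$, where $u$ is the current content of $r$. At $t=0$ its absolute value is at most $\eta\sqrt\mu\le0.1$, so the rank is 1. At $t=t_1$ and $|a|=1$, it equals $\langle a,b\rangle$ times a factor in $[0.56,1]$ that does not depend on $b$.

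We use the theorem of Krein, Krasnosel'skii and Milman (see Pinkus, 1985, chapter II). If $E,F$ are finite-dimensional subspaces of a normed space with $\dim F<\dim E$, then some unit vector of $E$ has distance 1 from $F$. Apply it to the space $E$ of linear functions of $b$, with the supremum norm on the ball. Every approximation with fewer than $n$ terms then has error at least $0.56$. ∎

### B.5 Regularity of the run

We bound the full Hessian in stage 4, including directions that leave the form of B.1. Primes denote derivatives along an arbitrary unit vector in parameter space. In this subsection $f,g$ belong to module 4, and $r=g_3$ has content $u$. The vocabulary size and the instruction length are absolute constants.

In every other head, the queries, keys and values of all words in the instruction vanish. These heads contribute only at third order, and we discard them. In the active head, $W^O$ has Frobenius norm $O(\mu)$, while $W^Q,W^K,W^V$ and $M$ have norm $O(1)$.

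Let $\ell_i=M^\top y^i$ be the logits, and let $G=\sum_i\langle\xi_i,\ell_i\rangle$ with the $\xi_i$ held fixed. Then

$$\mathcal L''=\sum_i(\ell_i')^\top\big(\operatorname{diag}p_i-p_ip_i^\top\big)\ell_i'+G''.$$

The sum lies in $[0,O(\mu^2)]$. To bound $G''$, write $G=\langle F,EW^Q\rangle$, where

$$F=\sum_iM\xi_i(x^i)^\top,\qquad E=W^OW^V\Big(\sum_jx^j(x^j)^\top\Big)(W^K)^\top.$$

At the current weights, $E=\beta e_g\mathbf e^\top$, and (3) gives $F=-\rho m\,e_gu^\top$. By Lemma 2, both $F$ and $W^Q$ have norm $O(\mu^{-1/2})$. Their first two derivatives are $O(1)$, and $E,E',E''$ are $O(\mu)$. So every term of $G''$ that leaves $F$ or $W^Q$ undifferentiated is $O(\sqrt\mu)$. With $q'$ the first row of $(W^Q)'$, we obtain

$$G''=2\beta\,e_g^\top F'q'+O(\sqrt\mu),$$

$$e_g^\top F'=\sum_i\langle e_g,M'\xi_i\rangle(x^i)^\top+\sum_i\langle e_g,\delta_i\rangle\big((x^i)'\big)^\top.$$

In the first sum, the positions of $f^+$ and $f^-$ have equal $\xi_i$ and opposite $x^i$, so they cancel. The same holds for $g^\pm$. Blanks have $x^i=0$, and the remaining positions have $|x^i|=O(\mu^{-1/2})$. By (3), the second sum equals $-\frac12\rho m\,(M'_{r^+}-M'_{r^-})^\top$. Therefore

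$$|G''|\le\rho\kappa\,\big|\langle M'_{r^+}-M'_{r^-},q'\rangle\big|+O(\sqrt\mu)\le\frac{\rho\kappa}{\sqrt2}+O(\sqrt\mu)\le\mu+O(\sqrt\mu).$$

The middle step uses that the direction has unit norm. The last uses $\rho\le2$ and (7). The spectrum thus lies in $[-\mu-C\sqrt\mu,\,C\mu^2]$, and $C\mu^2\le2/\eta$ when $c$ is small.

Finally, $\nabla_\theta\mathcal L(S_2)$ equals $\mp\sqrt\mu\langle u(a),b\rangle e_{g_3}$ at the words $g_3^\pm$ and is zero elsewhere. Its derivative in $b$ has norm at most $\sqrt2$. The probe output is $e_g^\top EW^Qx$, where $W^Q$ and $x$ are both $O(\mu^{-1/2})$, so its gradient is $O(\sqrt\mu)$. This verifies Definition 1 and completes the proof of Theorem 2. ∎

## C Proofs for section 3

All amplifiers in this appendix have rate $\mu=100$. The sentences $S_1(X),S_2(Y)$ are padded with blanks to a fixed length.

### C.1 Proof of Theorem 3

**The run.** Registers $r_0,\dots,r_n$ share the coordinate $e_1$ and start at zero. We use a Load module with $q=e_1$, a Sum module with $q=e_1$ and $\beta=1/n$, and an amplifier. These need seven coordinates and three heads, so $d=8$ and $H=4$ suffice.

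The sentence $S_1(X)$ loads $r_0$ and every $r_j$ with $j\in X$. The sentence $S_2(Y)$ sums the $r_j$ with $j\in Y$, together with $n/8$ copies of $\bar r_0$. By Lemma 1, the output register of the Sum module receives

$$z=\frac{\eta^2}{n}\Big(|X\cap Y|-\frac n8\Big).$$

Either $z=0$ or $\eta^2/n\le|z|\le\eta^2$. Amplify this register for $O(\ln(n/\eta)/\eta)$ steps, and probe as in B.4. Lemma 2 gives the stated values of $Z$.

**The rank.** Put $\ell=n/4$. Let $h:\{0,1\}^\ell\to\{\pm1\}$ equal $-1$ exactly on strings of weight $\ell/2$. Its *pattern matrix* has entries $h(x|_I\oplus w)$. The rows are indexed by $x\in\{0,1\}^{2\ell}$. The columns are indexed by $w\in\{0,1\}^\ell$ and by a choice $I=(I_1,\dots,I_\ell)$ of one index from each consecutive pair in $[2\ell]$.

By Sherstov (2011, Theorem 1.4), for $0\le\delta\le\epsilon<1$, every real matrix within $\delta$ of it entrywise has rank at least

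$$\Big(\frac{\epsilon-\delta}{1+\delta}\Big)^2\,2^{\deg_\epsilon h}.$$

Here $\deg_\epsilon h$ is the least degree of a polynomial uniformly within $\epsilon$ of $h$. By Paturi (1992), $\deg_\epsilon h=\Theta(\ell)$ for every fixed $\epsilon\in(0,1)$; see also Sherstov (2011, section 2.2).

Identify $[n]$ with $[2\ell]\times\{0,1\}$. Take $X=\{(j,\sigma):x_j\oplus\sigma=1\}$ and $Y=\{(I_i,w_i):i\in[\ell]\}$. Then $|X\cap Y|$ is the weight of $x|_I\oplus w$. If $\tilde Z$ is within $0.1$ of $Z$, then on these sets $4(\tilde Z-0.165)$ is within $0.74$ of the pattern matrix. This affine map adds at most one to the rank. Taking $\delta=0.74$ and $\epsilon=0.9$ gives $\operatorname{sep}_{0.1}(Z)=2^{\Omega(n)}$.

**The in-context bound.** Let $\Sigma=\sum_jx^j(x^j)^\top$ be computed from the input embeddings. By (1) and induction, layer $l$ outputs $A_l(\Sigma)x^i$, where $A_0=I$ and

$$A_{l+1}=\sum_{\text{heads}}W^OW^VA_l\Sigma A_l^\top(W^K)^\top W^QA_l.$$

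The entries of $A_L$ are thus polynomials of degree $(3^L-1)/2$ in $\Sigma$. Write $\Sigma=\Sigma_1+\Sigma_2$ for the contributions of the two sentences. Group an output entry by the monomial in $\Sigma_1$ and by the coordinate of $x^i$. This gives at most $d'\,3^{Ld'^2}$ separable terms. Approximating $Z$ within $0.1$ therefore requires $Ld'^2=\Omega(n)$. ∎

### C.2 Proof of Theorem 4

Registers $r_0$ and $r_j,r_j'$, for $j\in[n]$, share the coordinate $e_1$ and start at zero. One Load module with $q=e_1$ serves both sentences. The sentence $S_1(X)$ loads $r_0$ and the $r_j$ with $j\in X$. The sentence $S_2(Y)$ loads the $r_j'$ with $j\in Y$.

Create an ordered list of nodes: one for the constant true, $2n$ for the input bits, and $J$ for the gates. Each node has an amplifier and a Sum module with $\beta=1$. The vector $q$ of that Sum module is the indicator of $e_1$ and of the output coordinates of all earlier Sum modules. A final Sum module, with $\beta=10$, reads the last node. With one head per module and $d=3H$, the width and vocabulary size are $O(n+J)$. None of these weights depends on the circuit.

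Order the gates topologically, with the output last. The background processes the nodes in order. For each node, it runs Sum once and then amplifies the resulting register. We maintain that each processed register has the sign of its node's value and magnitude in $[0.056,0.1]$.

- For the constant, sum $r_0$. The result is $\eta^2$.
- For a bit of $X$, sum $r_j,r_j,\bar r_0$. The result is $\eta^2$ if $j\in X$ and $-\eta^2$ otherwise. Bits of $Y$ use $r_j'$ in the same way.
- For a gate, sum its three predecessors, barring the negated ones. Since $2(0.056)-0.1=0.012$, the result has the sign of the majority and magnitude in $[0.012\eta,0.3\eta]$.

In each case, Lemma 2 restores the invariant in $O(\ln(1/\eta)/\eta)$ steps. By Lemma 1, the other registers that hold inputs or node values are untouched.

The probe is the instruction of the final Sum module with one clause, for the last node. By (2), the output at that node's positive word is ten times its content. It has the circuit's sign and magnitude in $[0.56,1]$. ∎
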